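# The highest efficiency of covariance estimators based on a subset of fixed size

Claude

*Autonomous unpublished manuscript*

**Abstract**

The MCD estimator and the Stahel-Donoho estimator of smallest outlyingness retain a fraction $1-\alpha$ of the observations, and both lose efficiency by doing so. We ask how efficient any affine equivariant estimator computed from such a subset can be. For the shape of a $p$-variate normal distribution, with $0<\alpha\le 1/2$ and $n/p\to\infty$, the answer changes when $n$ is of order $p^2$. If $n/p^2\to0$, no selection rule and no estimator computed from the selected points has a limiting efficiency above $1-\alpha$. If $n/p^2\to\infty$, an explicit estimator of smallest outlyingness is fully efficient and resists as many outliers as the MCD. In between, we give a necessary and a sufficient value of $\lim n/p^2$ for each efficiency $\theta$, and their difference vanishes as $\theta\to1$. The impossibility result also holds at Student distributions.

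*Key words:* Covariance estimation, trimming, efficiency, breakdown value, high dimension.

## 1 Introduction

Many robust estimators of scatter select $h\approx(1-\alpha)n$ of the $n$ observations and return their covariance matrix. The Minimum Covariance Determinant (MCD) estimator selects the subset of smallest determinant (Rousseeuw, 1984). The estimator $SD_{so}$, which is the first stage of ROBPCA (Hubert et al., 2005), selects the points of smallest Stahel-Donoho outlyingness. Closely related depth-based rules are studied by Zuo (2006) and Zhang et al. (2023), and the choice of $h$ by Li and Jin (2026).

The efficiency of these estimators has been computed one rule at a time, in fixed dimension. For $p=2$ and $\alpha=1/2$ the Gaussian shape efficiency of the MCD is about 3% (Croux and Haesbroeck, 1999; Cator and Lopuhaä, 2012). Debruyne and Hubert (2009) derived the influence function of $SD_{so}$ and found numerically that it does considerably better with the same $h$. They also observed that both efficiencies approach $1-\alpha$ as $p$ grows, and explained this heuristically by likening the selected subset to a random one. The usual remedy is reweighting, which gives up the subset size (Lopuhaä, 1999; Gervini, 2003).

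These findings raise two questions. How much can a better selection rule gain? And is $1-\alpha$ a real barrier in high dimension? We answer both at the normal model. The barrier holds for every rule when $n\ll p^2$, and it can be removed completely when $n\gg p^2$. For $\alpha=1/2$ and large $p$, an efficiency of 95% becomes attainable at about $n=0.72\,p^2$. We know of no earlier efficiency bound for the whole class.

The problem turns out to be one of balancing random matrices. First and second moment arguments have been used for the balancing of Gaussian vectors (Aubin et al., 2019; Turner et al., 2020) and of Gaussian matrices (Maillard, 2024). Combining a second moment bound with concentration goes back to Frieze (1990). We adapt these methods to rank-one summands with unknown location and scatter. Our upper bound on the efficiency also allows an arbitrary equivariant estimator to be applied to the subset.

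Section 2 gives the definitions. Section 3 states the efficiency bounds, and Section 4 constructs the fully efficient estimator. Section 5 treats rules that are not affine invariant, such as the one used in ROBPCA. All proofs are in the appendix.

## 2 Definitions

### 2.1 Subset estimators

Let $x_1,\dots,x_n\in\mathbb R^p$ with $p\ge2$. For $H\subset\{1,\dots,n\}$, let $\bar x_H$ and $S_H$ be the mean and covariance matrix (with divisor $|H|$) of the points in $H$. For the full sample we write $\bar x$ and $S$. Limits are taken as $n\to\infty$, where $p$ may depend on $n$, and $h/n\to1-\alpha$ with $0<\alpha\le1/2$.

A *selection rule* is a measurable choice $\hat H$ of a subset of size $h$ that is invariant under nonsingular affine transformations of the data. A *subset estimator* has the form
$$V=c\,\mathcal V(x_i:i\in\hat H).$$
Here $\mathcal V$ is any affine equivariant scatter estimator for $h$ points (positive semidefinite and almost surely nonzero), and the scalar $c>0$ may depend on all the data. We call $V$ *plain* if $\mathcal V$ is the sample covariance matrix.

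A plain subset estimator is an *estimator of smallest outlyingness* if $\hat H$ contains the $h$ points with the smallest values of
$$r(x)=\sup_{a\ne0}\frac{|a^\top x-m(a)|}{s(a)},\tag{1}$$
where $m(a)$ and $s(a)$ estimate location and scale in the direction $a$. Ties are broken by index. For $SD_{so}$ these two estimates use only the projected data. We allow them to use the whole sample.

### 2.2 Distributions

We assume that
$$x_i=\mu+\sigma_i\Sigma^{1/2}z_i,\tag{2}$$
where $\Sigma$ is positive definite, the $z_i$ are independent $\mathcal N_p(0,I)$ vectors, and the $\sigma_i>0$ are independent of the $z_i$. The *normal model* is the case $\sigma_i\equiv1$. The scale mixtures (2) include all multivariate Student distributions.

### 2.3 Efficiency and breakdown

Like Debruyne and Hubert (2009), we compare shapes, so that consistency factors play no role. Let $\operatorname{sh}(V)=pV/\operatorname{tr}V$, and let $\|\cdot\|$ and $\|\cdot\|_{op}$ be the Frobenius and operator norms. The loss and the efficiency of $V$ are
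$$L(V)=\big\|\operatorname{sh}(\Sigma^{-1/2}V\Sigma^{-1/2})-I\big\|^2,\qquad \operatorname{eff}(V)=\frac{L(S)}{L(V)} .$$
Statements about these random variables hold in probability. The number of shape parameters is $d=(p-1)(p+2)/2$. At the normal model, $L(S)=(1+o_P(1))\,2d/n$ when $p\to\infty$.

An estimator *resists $k$ outliers* if, for each sample in general position, its eigenvalues stay bounded away from $0$ and $\infty$ over all replacements of $k$ points. An accompanying location estimator must stay bounded. The MCD resists
$$b_n=\min(n-h,\ h-p-1)$$
outliers (see Agulló et al., 2008). Note that $b_n/n\to\alpha$ if $n/p\to\infty$.

## 3 The highest efficiency of subset estimators

Fix a target efficiency $\theta\in[1-\alpha,1)$ and put
$$D=\frac{(1-\alpha)(1-\theta)}{\alpha\theta}\in(0,1],\qquad \Lambda(D)=\frac{D-1-\log D}{2}.$$
Then $1/\theta=1+D\alpha/(1-\alpha)$. So $D$ is the excess loss over the full sample, as a fraction of the excess loss of a random subset.

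Let $\eta=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha)$. For $\rho\in[-\alpha/(1-\alpha),1]$, let $J(\rho)$ be the mutual information of two Bernoulli($\alpha$) variables with correlation $\rho$. Define
$$g(\rho,D)=2\Lambda(D)-\sup_{\beta\ge0}\Big\{\tfrac12\log\big((1+\beta)^2-\beta^2\rho^2\big)-\beta D\Big\}$$
and
$$\kappa_-(\theta)=\frac{\Lambda(D)}{\eta},\qquad \kappa_+(\theta)=\sup_{\rho\ne0}\frac{g(\rho,D)}{J(\rho)}.\tag{3}$$
Since $g(1,D)=\Lambda(D)$ and $J(1)=\eta$, the term $\rho=1$ of the supremum equals $\kappa_-(\theta)$.

**Theorem 1** *Suppose that $n/p\to\infty$ and $n/d\to\kappa\in[0,\infty)$. Let $1-\alpha\le\theta<1$.*

*(a) If $\kappa\le\kappa_-(\theta)$, then every subset estimator $V$ satisfies*
$$L(V)\ge\Big(\frac1\theta-o_P(1)\Big)\frac{2d}{n}$$
*at every model (2). In particular, $\operatorname{eff}(V)\le\theta+o_P(1)$ at the normal model.*

*(b) If $\theta>1-\alpha$ and $\kappa\ge\kappa_+(\theta)$, then there is a plain subset estimator $V$ that resists $b_n$ outliers and has $\operatorname{eff}(V)\ge\theta-o_P(1)$ at the normal model.*

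*(c) We have $\kappa_-(\theta)\le\kappa_+(\theta)\le\Lambda(D)/(4\alpha^2(1-\alpha)^2)$. As $\theta\to1$,*
$$\kappa_\pm(\theta)=\frac1{2\eta}\Big(\log\frac{\alpha}{(1-\alpha)(1-\theta)}-1\Big)+o(1).$$

For $\kappa=0$, part (a) applies with $\theta=1-\alpha$: nothing improves on a random subset. For $0<\kappa<\infty$, the highest Gaussian efficiency lies strictly between $1-\alpha$ and $1$. For large $\kappa$, its distance from $1$ is asymptotic to
$$\frac{\alpha}{1-\alpha}\,e^{-1-2\eta\kappa}.$$

Table 1 evaluates (3) numerically for $\alpha=1/2$. The two bounds are close from an efficiency of 90% onwards. The first bound covers all subset estimators and the second uses a plain one. In this range, then, little can be gained by replacing the covariance matrix of the subset by another estimator.

*Table 1. Limiting values of $n/p^2$ needed for efficiency $\theta$ when half of the data are discarded.*

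| $\theta$ | 0.80 | 0.90 | 0.95 | 0.99 |
|---|---|---|---|---|
| necessary, $\kappa_-/2$ | 0.23 | 0.47 | 0.72 | 1.30 |
| sufficient, $\kappa_+/2$ | 0.28 | 0.49 | 0.72 | 1.30 |

## 4 A fully efficient estimator of smallest outlyingness

The rule behind Theorem 1(b) searches through all subsets, and its points need not be central. When $n\gg p^2$, two trimming steps suffice, and the subset is cut out by an ellipsoid.

Let $\Phi_k$ and $\varphi_k$ be the distribution function and density of $\chi^2_k$. Define $q_\alpha$ by $\Phi_p(q_\alpha)=h/n$, and put
$$\gamma=\frac{\Phi_{p+2}(q_\alpha)}{2\varphi_{p+4}(q_\alpha)},\qquad \delta=\min\Big\{\frac12,\Big(\frac{p^2}{n}\Big)^{1/4}\Big\}.$$
Start from an affine equivariant pilot estimator $(T_0,V_0)$ of location and scatter.

1. Put $y_i=V_0^{-1/2}(x_i-T_0)$. Let $H_0$ contain the $h$ points with the smallest $|y_i|$.
2. Compute $F_0=\operatorname{sh}(V_0^{-1/2}S_{H_0}V_0^{-1/2})-I$. Obtain $B$ from $\gamma F_0$ by truncating its eigenvalues to $[-\delta,\delta]$.
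3. Let $H_1$ contain the $h$ points with the smallest $y_i^\top(I+B)y_i$, and return $V_1=S_{H_1}$.

The ordering in step 3 is that of (1), with $m(a)=a^\top T_0$ and $s(a)^2=a^\top V_0^{1/2}(I+B)^{-1}V_0^{1/2}a$. It is affine invariant, because an affine map of the data acts on the $y_i$ by a common orthogonal matrix.

**Theorem 2** *Let $p\ge2$ be fixed or increasing, with $n/p^2\to\infty$.*

*(a) Suppose that $|T_0|+\|\operatorname{sh}(V_0)-I\|_{op}=O_P(\sqrt{p/n})$ at $\mathcal N_p(0,I)$. Then, at this distribution,*
$$\|\operatorname{sh}(V_1)-\operatorname{sh}(V_0)\|=o_P(p/\sqrt n).$$

*(b) If $(T_0,V_0)$ resists $k\le b_n$ outliers, then so does $V_1$.*

*(c) There is a pilot for which $V_1$ resists $b_n$ outliers and $\operatorname{eff}(V_1)\to1$ in probability at the normal model.*

Theorems 1 and 2 together give the following. At the normal model with $n/p\to\infty$, *a fully efficient subset estimator exists if and only if $n/p^2\to\infty$.*

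In fixed dimension any root-$n$ consistent pilot is allowed. For example, an unweighted half sample can reproduce the Gaussian limit distribution of the shape of the weighted Stahel-Donoho estimator. The limit $1-\alpha$ seen by Debruyne and Hubert (2009) arises when $n\to\infty$ first and $p\to\infty$ afterwards. In that order of limits it is a property of the two rules they compared, and the subset size does not force it.

The construction rests on a linearization (Lemma 4), which in fixed dimension is of the type obtained by Lopuhaä (1999). If we trim with a metric whose shape error is $E$, the trimmed covariance matrix has shape error approximately $A+E/\gamma$. Here $A$ is the error from trimming with the true metric. The C-steps of Rousseeuw and Van Driessen (1999) iterate this map, and its fixed point is the inflated error $A/(1-1/\gamma)$ of the MCD. Step 2 moves the metric in the opposite direction, just far enough to cancel $A$.

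## 5 The first stage of ROBPCA

ROBPCA computes the outlyingness over directions through pairs of data points, and it is often applied with $p>n$. Its subset is not affine invariant, so Theorem 1 does not cover it. For the covariance matrix of the subset, the barrier needs neither invariance nor $n>p$.

**Theorem 3** *At the normal model, if $n\to\infty$ and $n/p^2\to0$, then*
$$\max_{|H|=h}\big|\operatorname{eff}(S_H)-(1-\alpha)\big|\to0\quad\text{in probability.}$$

In this range, the comparison with a random subset is valid for all subsets at once, even those chosen with knowledge of $\Sigma$. The underlying fact is that the centred matrices $z_iz_i^\top$ are nearly orthogonal when $n\ll p^2$. This is known from ellipsoid fitting (Bandeira et al., 2024). Theorem 3 concerns the whole shape matrix, and makes no claim about a few leading eigenvectors.

## 6 Conclusion

At the normal model with $n/p\to\infty$, the unavoidable cost of discarding a fraction $\alpha$ of the data is governed by $n/p^2$. When this ratio tends to zero, the highest shape efficiency is $1-\alpha$. When it tends to infinity, a suitable outlyingness removes the cost without lowering the breakdown value. For finite ratios, the cost falls exponentially, and we have identified its exponent and leading constant.

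We have not determined the exact threshold between $\kappa_-$ and $\kappa_+$, nor a fast rule that attains Theorem 1(b). Our robustness statements concern breakdown only. The maximum bias and small-sample behaviour of $V_1$ remain to be studied.

## 7 Appendix

By equivariance we take $\mu=0$ and $\Sigma=I$. Let $Z$ be the $n\times p$ matrix with rows $z_i^\top$, and write $M^\circ=M-(\operatorname{tr}M/p)I$. The positive constants $c,C$ do not depend on $n$, $p$ or the subsets. Matrix remainders are measured in Frobenius norm. For standard facts on nets, VC classes and norms of random matrices we refer to Vershynin (2018).

Two inequalities are used repeatedly. The first is the Maurey-Pisier inequality (Pisier, 1986): for locally Lipschitz $f$ and $q\ge2$,
$$\big(\mathbb E|f(Z)-\mathbb Ef(Z)|^q\big)^{1/q}\le C\sqrt q\,\big(\mathbb E\|\nabla f(Z)\|^q\big)^{1/q}.\tag{4}$$
For the second, let $E,F$ be symmetric and traceless, with $\|E\|_{op}\le1/4$ and $I+F\succeq0$. Then
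$$\big\|\operatorname{sh}\big((I+E)^{1/2}(I+F)(I+E)^{1/2}\big)-I-E-F\big\|\le C\|E\|_{op}(\|E\|+\|F\|).\tag{5}$$
Indeed, the product equals $I+E+F'$ with $\|F'-F\|\le C\|E\|_{op}\|F\|$. Its trace is $pt$, where $t=1+\operatorname{tr}(EF)/p$, so its shape is $I+(E+F'-(t-1)I)/t$. The trace norm of $F$ is at most $\min(2p,\sqrt p\|F\|)$. Hence $|t-1|\le2\|E\|_{op}$ and $\sqrt p\,|t-1|\le\|E\|_{op}\|F\|$, which gives (5).

**Lemma 1** *Let $W=Z^\top\Pi Z$, where $\Pi$ is a fixed orthogonal projection of rank $m$.*

*(i) For $q\ge2$, with probability at least $1-2e^{-q}$,*
$$\big|\|W^\circ\|-\sqrt{2md}\big|\le C\sqrt{q(n+p+q)},\qquad|\operatorname{tr}W-mp|\le C\sqrt{q(np+q)}.$$

*(ii) Let $n/p\to\infty$. For any family of at most $2^n$ projections of rank at least $n/3$, with probability tending to one, $cnI\preceq W\preceq4nI$ for all of them.*

*Proof.* (i) We have $\mathbb E\|W^\circ\|^2=2md$ and $\mathbb E\operatorname{tr}W=mp$. The gradients of $\|W^\circ\|$ and $\operatorname{tr}W$ are bounded by $2\|Z\|_{op}$ and $2\|Z\|$. Their $L^q$ norms are at most $C\sqrt{n+p+q}$ and $C\sqrt{np+q}$. Now apply (4) and Markov's inequality. The case $q=2$ of (4) bounds the difference between $\mathbb E\|W^\circ\|$ and $\sqrt{2md}$.

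(ii) With probability tending to one, $\|Z\|_{op}\le2\sqrt n$. For a fixed unit vector $a$ we have $|\Pi Za|^2\sim\chi^2_m$, so $\mathbb P(|\Pi Za|^2\le4cn)\le4^{-n}$ if $c$ is small. Take a union bound over the projections and over a $\sqrt c/2$-net of the sphere, which has $e^{O(p)}$ points. ∎

### Proof of Theorem 1

The assumptions imply $p\to\infty$ and $n=O(p^2)$. Condition on the $\sigma_i$. Let $\Pi_H$ be the projection onto the vectors supported on $H$ and orthogonal to $(1/\sigma_i)_{i\le n}$. In this proof we put $S_H=Z^\top\Pi_HZ/|H|$, and $\bar x_H$ is the mean with weights $\sigma_i^{-2}$. At the normal model these are the matrices and means of Section 2.1. We use two facts.

**(P1)** The matrices $hS_H$ and $nS-hS_H$ are independent standard Wishart matrices with $h-1$ and $n-h$ degrees of freedom. This holds because the projections are nested.

**(P2)** The standardized points $S_H^{-1/2}(x_i-\bar x_H)$, $i\in H$, are independent of $(S_H,S)$, and their joint law is invariant under a common orthogonal map. Indeed, the nonzero rows of $\Pi_HZ$ are $(x_i-\bar x_H)^\top/\sigma_i$. So the standardized points are determined by the polar factor of $\Pi_HZ$. This factor is uniformly distributed and independent of $Z^\top\Pi_HZ$ and $(I-\Pi_H)Z$. The same holds for the full sample.

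**Lemma 2** *For a subset estimator $V$, put $F=\operatorname{sh}(S^{-1/2}VS^{-1/2})-I$. Then*
$$L(V)=(1+o_P(1))\big(2d/n+\|F\|^2\big).$$

*Proof.* Let $E=\operatorname{sh}(S)-I$. Then $\|E\|_{op}=o_P(1)$, and Lemma 1(i) with $q=p$ gives $\|E\|^2=(1+o_P(1))2d/n$. By (5),
$$L(V)^{1/2}=\|E+F\|+o_P(\|E\|+\|F\|).$$
By equivariance, $F$ is a function of the standardized sample. By (P2) it is independent of $E$, and its law is invariant under orthogonal conjugation. Conjugation acts irreducibly on the $d$-dimensional space of traceless symmetric matrices. Hence the conditional mean of $\operatorname{tr}(EF)^2$, given $E$ and $\|F\|$, is $\|E\|^2\|F\|^2/d$. The cross term is therefore negligible. ∎

Put
$$\omega=\sqrt{\frac{hn}{n-h}},\qquad G_H=\omega(S_H-S),\qquad Q(M)=\sum_{i<j}M_{ij}^2.$$
The vector $u_H=\omega(\mathbf 1_H/h-\mathbf 1/n)$ has norm one and entries $O(n^{-1/2})$. The inner product $u_H^\top u_{H'}$ is the correlation of the indicators of $H$ and $H'$.

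**Lemma 3** *Fix $D\in(0,1)$. The following bounds hold uniformly over subsets of size $h$.*

*(i) For every finite set $\mathcal R$ of fixed matrices, with an $o(d)$ term that does not depend on $\mathcal R$,*
$$\mathbb P\Big(\min_{R\in\mathcal R}Q(G_H-R)\le Dd\Big)\le|\mathcal R|\,e^{-d\Lambda(D)+o(d)}+4^{-n}.$$

*(ii) At the normal model with $\kappa>0$, and with $\rho=u_H^\top u_{H'}$,*
$$\mathbb P\big(Q(G_H)\le Dd,\ Q(G_{H'})\le Dd\big)\le e^{-d(2\Lambda(D)-g(\rho,D))+o(d)}.$$

*(iii) $\mathbb P(\|G_H\|^2\le2Dd)\ge e^{-d\Lambda(D)-o(d)}$.*

*Proof.* By (P1) the law of $G_H$ does not depend on the $\sigma_i$, so we work at the normal model. Then $G_H=Z^\top K_HZ$, where $K_H$ is symmetric and $K_H-\operatorname{diag}(u_H)$ has rank at most two.

Lemma 1(i) with $q=np^{1/4}$ gives an event $\mathcal G$ with $\mathbb P(\mathcal G^c)\le2^{n+1}e^{-np^{1/4}}$ on which
$$\Big\|\sum_{i\in T}z_iz_i^\top-|T|I\Big\|\le C(p\sqrt n+np^{1/4})=o(n\sqrt p)\quad\text{for all }T\subset\{1,\dots,n\}.\tag{6}$$

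Take $m\in\{1,2\}$ subsets $H_1,\dots,H_m$ and fixed matrices $R_1,\dots,R_m$. Let $\Gamma$ be the Gram matrix of the $u_{H_l}$, and let $\beta\ge0$ lie in a fixed bounded interval. Write $Z_j$ for the first $j$ columns of $Z$, and put
$$Y_j=[K_{H_1}Z_j,\dots,K_{H_m}Z_j].$$
Given $Z_j$, the entries above the diagonal in column $j+1$ of $G_{H_1},\dots,G_{H_m}$ form a Gaussian vector with covariance matrix $Y_j^\top Y_j$. A Gaussian vector $\xi$ with covariance matrix $M$ and any mean satisfies $\mathbb Ee^{-\beta|\xi|^2/2}\le\det(I+\beta M)^{-1/2}$. Successive conditioning therefore gives
$$\mathbb E\Big[\exp\Big(-\frac\beta2\sum_lQ(G_{H_l}-R_l)\Big)\prod_{j=1}^{p-1}\det(I+\beta Y_j^\top Y_j)^{1/2}\Big]\le1.\tag{7}$$

We bound the determinants from below on $\mathcal G$. Define $\tilde Y_j$ like $Y_j$, with $\operatorname{diag}(u_{H_l})$ in place of $K_{H_l}$. The $u_{H_l}$ are constant on each of at most four cells, so (6) gives $\|\tilde Y_j^\top\tilde Y_j-\Gamma\otimes I_j\|=o(\sqrt p)$. The trace norm of this difference is then $o(p)$. On positive semidefinite matrices, $M\mapsto\log\det(I+\beta M)$ is $\beta$-Lipschitz in the trace norm. Finally, $Y_j-\tilde Y_j$ has rank at most four. By interlacing, passing from $\tilde Y_j$ to $Y_j$ lowers the log-determinant by at most $4\log(1+\beta\|\tilde Y_j\|_{op}^2)=O(\log p)$. Hence
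$$\log\det(I+\beta Y_j^\top Y_j)\ge j\log\det(I+\beta\Gamma)-o(p).$$
Since $\sum_{j<p}j=(1+o(1))d$, inequality (7) yields
$$\mathbb P\big(\mathcal G,\ Q(G_{H_l}-R_l)\le Dd\text{ for all }l\big)\le\exp\Big\{\frac d2\big(m\beta D-\log\det(I+\beta\Gamma)\big)+o(d)\Big\}.$$

For (i), take $m=1$ and $\beta=1/D-1$, sum over $\mathcal R$, and add $\mathbb P(\mathcal G^c)$ once. For (ii), take $m=2$, so that $\det(I+\beta\Gamma)=(1+\beta)^2-\beta^2\rho^2$. The optimal $\beta$ is bounded uniformly in $\rho$. As $\kappa>0$, the term $\mathbb P(\mathcal G^c)$ is eventually smaller than $e^{-Cd}$ for every $C$.

For (iii), put $\alpha_n=1-h/n$. By (P1),
$$G_H=\sqrt{\alpha_n/h}\;W_1-\sqrt{(1-\alpha_n)/(n-h)}\;W_2,$$
where $W_1,W_2$ are independent Wishart matrices with $m_1=h-1$ and $m_2=n-h$ degrees of freedom. Bartlett's decomposition gives $W_k=L_kL_k^\top$ with $L_k=\sqrt{m_k}\,I+\Delta_k+N_k$. Here $N_k$ is strictly lower triangular with independent standard normal entries. The diagonal matrix $\Delta_k$ is independent of $N_k$, and its entries have mean $O(p/\sqrt n)$ and variance at most one. Thus $\|\Delta_k\|=o_P(p)$ and $\|\Delta_k+N_k\|_{op}=O_P(\sqrt p)$. On expanding, the multiples of $I$ cancel up to $O(n^{-1/2})I$, and
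$$G_H=N+N^\top+o_P(p),\qquad N=\sqrt{\alpha_n}\,N_1-\sqrt{1-\alpha_n}\,N_2.$$
Let $\tilde{\mathbb P}$ be the law under which the entries of $N$ have variance $D'<D$, while the $\Delta_k$ and the orthogonal combination of $N_1,N_2$ keep their law. The same expansion holds under $\tilde{\mathbb P}$, so $\tilde{\mathbb P}(\|G_H\|^2\le2Dd)\to1$. By the law of large numbers, the log-likelihood ratio of $\tilde{\mathbb P}$ to $\mathbb P$ is $d\Lambda(D')+o(d)$ in $\tilde{\mathbb P}$-probability. This proves (iii) with $\Lambda(D')$ in the exponent. Let $D'\uparrow D$. ∎

*Part (a).* Fix $0<D'<D''<D$. Since $n/\omega^2\to\alpha/(1-\alpha)$, Lemma 2 reduces the claim to showing that the event
$$\omega^2\|F\|^2\le2D'd\tag{8}$$
has probability tending to zero. By Lemma 1 with $q=n$, we may assume that $cI\preceq S_H\preceq CI$ and $\|S_H-I\|\le Cp/\sqrt n$ for all $H$ of size $h$. We may also assume the same bounds for $S$, and $\|S-I\|_{op}=o(1)$.

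For each $H$, let $\Omega_H$ be the shape of $\mathcal V$ evaluated at the standardized points of $H$. By (P2), $\Omega_H$ is independent of $G_H$.

Suppose that (8) holds, and take $H=\hat H$. Both $S_H^{1/2}\Omega_HS_H^{1/2}$ and $S^{1/2}(I+F)S^{1/2}$ are proportional to $V$. Therefore $\Omega_H=\operatorname{sh}(I+M)$, where
$$M=S_H^{-1/2}M_0S_H^{-1/2},\qquad M_0=S-S_H+S^{1/2}FS^{1/2}.$$
Both $M$ and $M_0$ have norm at most $Cp/\sqrt n$. So $\operatorname{tr}M/p=o(1)$, and $\Omega_H=M+o(p/\sqrt n)$ off the diagonal.

At most $k=\lceil Cp\sqrt{p/n}\,\rceil=o(p)$ eigenvalues of $S_H$ differ from one by more than $(p/n)^{1/4}$. Hence $S_H^{-1/2}=U+U'$ with symmetric $U,U'$, where $\|U-I\|_{op}=o(1)$, $\|U'\|_{op}\le C$ and $U'$ has rank at most $k$. The matrix $R=\omega(M-UM_0U)$ then has rank at most $2k$ and norm at most $Cp$. Also $\omega UM_0U=-G_H+\omega F+o(p)$. It follows that, off the diagonal,
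$$G_H+\omega\Omega_H-R=\omega F+o(p).$$

For fixed $\zeta>0$, the matrices of rank at most $2k$ and norm at most $Cp$ have a $\zeta p$-net $\mathcal R$ of size $(C/\zeta)^{Ckp}=e^{o(d)}$ (Candès and Plan, 2011). If $\zeta$ is small enough, (8) thus implies
$$\min_{R\in\mathcal R}Q(G_H+\omega\Omega_H-R)\le D''d\quad\text{for some }H.$$
For each fixed $H$, condition on $\Omega_H$ and apply Lemma 3(i). There are at most $\min(2^n,e^{d\kappa\eta+o(d)})$ subsets, so the probability of this event is at most
$$e^{d(\kappa\eta-\Lambda(D''))+o(d)}+2^{-n}.$$
This tends to zero because $\kappa\eta\le\Lambda(D)<\Lambda(D'')$.

*Part (b).* Here $\kappa>0$, so $n\asymp d$. Let $\mathcal N$ be the number of subsets of size $h$ with $\|G_H\|^2\le2Dd$. Each of them has $Q(G_H)\le Dd$.

The correlation $\rho=u_H^\top u_{H'}$ takes at most $n+1$ values. By Stirling's formula, the fraction of pairs $(H,H')$ with a given value is $e^{-nJ(\rho)+o(n)}$, uniformly in $\rho$. (A value just outside the domain of $J$ is replaced by the nearest endpoint. By uniform continuity this affects only the $o(n)$ terms.) Lemma 3(ii) and (iii) now give
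$$\frac{\mathbb E\mathcal N^2}{(\mathbb E\mathcal N)^2}\le\exp\Big\{d\sup_\rho\big(g(\rho,D)-\kappa J(\rho)\big)+o(n)\Big\}=e^{o(n)},$$
since $\kappa\ge\kappa_+(\theta)$ and $g(0,D)=0$. With $f=\min_H\|G_H\|$, the Cauchy-Schwarz inequality yields
$$\mathbb P\big(f\le\sqrt{2Dd}\big)\ge e^{-o(n)}.$$

As $\|K_H\|_{op}\le C/\sqrt n$, we have $\|\nabla f\|\le C\|Z\|_{op}/\sqrt n$. By (4) with $q$ proportional to $n$, $\mathbb P(|f-\mathbb Ef|>\zeta\sqrt n)\le e^{-c\zeta^2n}$ for each small $\zeta>0$. The two bounds force $\mathbb Ef\le\sqrt{2Dd}+o(p)$, and hence $f\le\sqrt{2Dd}+o_P(p)$.

Put $F_H=\operatorname{sh}(S^{-1/2}S_HS^{-1/2})-I$, and let $H^*$ minimize $\|F_H\|$. This rule is affine invariant. We have $F_H=M^\circ/(1+\operatorname{tr}M/p)$ with $M=S^{-1/2}G_HS^{-1/2}/\omega$. Evaluating at the subset that attains $f$ gives $\omega^2\|F_{H^*}\|^2\le(1+o_P(1))2Dd$. By Lemma 2, $\operatorname{eff}(S_{H^*})\ge\theta-o_P(1)$.

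Finally, let $S_{MCD}$ be the covariance matrix of the MCD subset. Select $H^*$ if it is defined and
$$(\log n)^{-1}S_{MCD}\preceq S_{H^*}\preceq(\log n)S_{MCD},$$
and select the MCD subset otherwise. The resulting estimator resists $b_n$ outliers. By Lemma 1(ii), it equals $S_{H^*}$ with probability tending to one.

*Part (c).* Write $\Lambda=\Lambda(D)$, $g=g(\rho,D)$ and $s=1+\rho^2$. Since $1\le2/s\le2$, Taylor's formula gives
$$(1+s\beta)^{2/s}\le1+2\beta+(1-\rho^2)\beta^2.$$
So the supremum in the definition of $g$ is at least $2\Lambda/s$. It is also at least its value at $\beta=1/D-1$. Therefore
$$0\le g\le\frac{2\rho^2}{1+\rho^2}\Lambda\le\Lambda,\qquad g\le-\tfrac12\log(1-\rho^2).\tag{9}$$
Pinsker's inequality gives $J(\rho)\ge8\alpha^2(1-\alpha)^2\rho^2$. With (9), this proves the upper bound on $\kappa_+$.

Now let $\theta\to1$, so that $\Lambda\to\infty$. For $|\rho|\le1/2$, (9) gives $g/J\le C$. For $|\rho|>1/2$ we have $J\ge c$. Moreover $\eta-J(\rho)$ is a conditional entropy, and it is at most $C\sqrt{1-\rho^2}\le Ce^{-g}$. Hence
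$$\frac gJ\le\frac g\eta+Cge^{-g}.$$
This is at most $\Lambda/(2\eta)+C$ if $g\le\Lambda/2$, and at most $\Lambda/\eta+C\Lambda e^{-\Lambda/2}$ otherwise. Thus $\kappa_+=\Lambda/\eta+o(1)$. Substituting the value of $D$ gives the stated expansion. ∎

### Proof of Theorem 2

Put $\varepsilon=p/\sqrt n\to0$, so that eventually $\delta=\sqrt\varepsilon$. Uniformly in $p\ge2$, we have $\Phi_{p+2}(q_\alpha)\asymp1$ and $\varphi_{p+4}(q_\alpha)\asymp p^{-1/2}$, so $\gamma\asymp\sqrt p$. Let $\mathcal B=\{x:|x|^2\le q_\alpha\}$ and
$$A=\frac{1}{n\Phi_{p+2}(q_\alpha)}\Big(\sum_{x_i\in\mathcal B}x_ix_i^\top\Big)^\circ .$$
The vectors $x_i\mathbf 1_{\mathcal B}(x_i)$ are sub-Gaussian and spherically symmetric. Hence $\|A\|_{op}=O_P(\sqrt{p/n})$ and $\|A\|=O_P(\varepsilon)$.

**Lemma 4** *Let the vector $t$ and the traceless symmetric matrix $M$ depend on the sample in any way, with $|t|=O_P(\sqrt{p/n})$ and $\|M\|_{op}=O_P(\delta)$. Let $H$ contain the $h$ points with the smallest values of $\psi(x)=(x-t)^\top(I+M)(x-t)$. Then*
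$$\operatorname{sh}(S_H)-I=A-M/\gamma+o_P\big(\varepsilon+\|M\|/\sqrt p\big).$$

*Proof.* Let $P=\mathcal N_p(0,I)$, and let $P_n$ be the empirical measure. Let $\mathcal P\subset L^2(P)$ be the space of polynomials of degree at most two, whose dimension is $v\asymp p^2$. Let $s$ be the $h$th smallest value of $\psi(x_i)$, and put $\mathcal E=\{\psi\le s\}$. Almost surely no nonzero element of $\mathcal P$ vanishes at $v$ sample points. So $H$ differs from $\{i:x_i\in\mathcal E\}$ in fewer than $v$ indices.

*Step 1: $\mathcal E$ is close to $\mathcal B$.* The $L^2(P)$ norm of $\psi(x)-|x|^2$ is $O_P(\delta\sqrt p)$, and $\varphi_p\le C/\sqrt p$. Chebyshev's inequality at the level $\sqrt{\delta p}$ gives
$$P\big(\mathcal E\,\triangle\,\{|x|^2\le s\}\big)=O_P(\sqrt\delta).$$
Ellipsoids form a VC class of dimension at most $v$, so $P(\mathcal E)=h/n+O_P(\varepsilon)$. Therefore $\Phi_p(s)-\Phi_p(q_\alpha)=O_P(\sqrt\delta)$. This implies
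$$P(\mathcal E\triangle\mathcal B)=O_P(\sqrt\delta),\qquad s-q_\alpha=o_P(\sqrt p).$$

*Step 2: the empirical process.* We claim that, uniformly over $f$ in the unit sphere of $\mathcal P$,
$$\frac1n\sum_{i\in H}f(x_i)=P_n(f\mathbf 1_{\mathcal B})+P\big(f(\mathbf 1_{\mathcal E}-\mathbf 1_{\mathcal B})\big)+o_P(\varepsilon).\tag{10}$$
The remainder is linear in $f$. It therefore suffices to treat a $1/2$-net of the sphere with at most $5^v$ elements.

Every such $f$ satisfies $Pe^{c|f|}\le2$. With $\tau=c^{-1}\log(2n/v)$, we get $Pe^{c(|f|-\tau)_+}\le1+v/n$. Consequently $P(|f|-\tau)_+\le Cv/n$, and the maximum of $P_n(|f|-\tau)_+$ over the net has mean at most $Cv/n$. So we may replace $f$ by its truncation $f_\tau$ to $[-\tau,\tau]$, and $H$ by $\{i:x_i\in\mathcal E\}$. The total error is $O_P(v\tau/n)=o_P(\varepsilon)$.

With probability tending to one, $\mathcal E$ lies in the class $\mathcal C$ of ellipsoids $\mathcal E'$ with $P(\mathcal E'\triangle\mathcal B)\le\delta^{1/3}$. By the VC inequality, $\mathbb E\sup_{\mathcal C}P_n(\mathcal E'\triangle\mathcal B)\le C\delta^{1/3}$. The class cuts out at most $(en/v)^v$ subsets of the sample. Symmetrization and the maximal inequality for finitely many Rademacher sums give
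$$\mathbb E\max_f\sup_{\mathcal C}\big|(P_n-P)\big(f_\tau(\mathbf 1_{\mathcal E'}-\mathbf 1_{\mathcal B})\big)\big|\le C\tau\,\delta^{1/6}\sqrt{\frac{v\log(en/v)}n}.$$
This is $o(\varepsilon)$, because $\tau$ and $\log(en/v)$ are $O(\log(1/\varepsilon))$ and $\delta=\sqrt\varepsilon$. This proves (10).

*Step 3: the population term.* Let $\mathcal E_0=\mathcal E-t$, which is symmetric about the origin. Then
$$P(f\mathbf 1_{\mathcal E})=\int_{\mathcal E_0}f(x+t)\,e^{-t^\top x-|t|^2/2}\,dP(x).$$
For $|t|\le1$ the integrand is $f+(t^\top\nabla f-t^\top x\,f)$, up to a remainder whose $L^1(P)$ norm is $O(|t|^2)$ uniformly over unit $f$. Odd terms integrate to zero. Hence
$$|P(x\mathbf 1_{\mathcal E})|=O(|t|),\qquad P(xx^\top\mathbf 1_{\mathcal E})^\circ=\Psi^\circ+O(|t|^2),\qquad\text{where }\Psi=P(xx^\top\mathbf 1_{\mathcal E_0}).$$

Use an eigenbasis of $I+M$, with eigenvalues $m_1,\dots,m_p$. In this basis $\Psi$ is diagonal. As a function of $s$, the entry $\Psi_{jj}$ has Laplace transform $\lambda^{-1}(1+2\lambda m_j)^{-1}\prod_i(1+2\lambda m_i)^{-1/2}$. Subtracting two such transforms gives the identity
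$$\Psi_{jj}-\Psi_{kk}=-2(m_j-m_k)f_{jk}(s),\tag{11}$$
where $f_{jk}$ is the density of $\sum_im_i\chi^2_1+m_j\chi^2_2+m_k\chi^2_2$ with independent terms.

Compare the characteristic function of $f_{jk}$ with that of $\varphi_{p+4}$ at the argument $u/\sqrt p$. As $\operatorname{tr}M=0$, their logarithms differ by $O(|u|\|M\|_{op}+u^2\|M\|_{op}^2)$. If $\|M\|_{op}\le1/2$, both are bounded in modulus by
$$(1+u^2/p)^{-(p+4)/4}\le(1+u^2/6)^{-3/2}.$$
Since $s-q_\alpha=o_P(\sqrt p)$, Fourier inversion and dominated convergence give
$$\max_{j,k}|f_{jk}(s)-\varphi_{p+4}(q_\alpha)|=o_P(p^{-1/2}).$$
A diagonal matrix $\Delta$ satisfies $\|\Delta^\circ\|^2=(2p)^{-1}\sum_{j,k}(\Delta_{jj}-\Delta_{kk})^2$. So (11) implies
$$\Psi^\circ=-2\varphi_{p+4}(q_\alpha)M+o_P(\|M\|/\sqrt p).$$

*Step 4: assembling the terms.* Applied to linear functions, (10) gives $|\bar x_H|=O_P(\varepsilon)$, so that $\bar x_H\bar x_H^\top=o_P(\varepsilon)$. Applied to traceless quadratic forms, it gives
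$$\frac hnS_H^\circ=\Phi_{p+2}(q_\alpha)A-2\varphi_{p+4}(q_\alpha)M+o_P(\varepsilon+\|M\|/\sqrt p).$$
Applied to $|x|^2/p$, together with Step 1, it gives $(h/n)\operatorname{tr}S_H/p=\Phi_{p+2}(q_\alpha)+o_P(1)$. Dividing the last two expressions proves the lemma. ∎

*Part (a).* The subsets do not depend on the scale of $V_0$, so take $V_0=I+E_0$ with $E_0$ traceless. Then $E_1=\operatorname{sh}(V_0^{-1})-I$ satisfies $E_1=-E_0+o_P(\varepsilon)$ and $\|E_1\|_{op}=O_P(\sqrt{p/n})$. Lemma 4 with $t=T_0$ and $M=E_1$ gives
$$\operatorname{sh}(S_{H_0})-I=A+E_0/\gamma+o_P(\varepsilon).$$
By (5),
$$F_0=F_*+o_P(\varepsilon),\qquad F_*=A+E_0/\gamma-E_0 .$$

Truncation of eigenvalues is the Frobenius projection onto the convex set $\{\|\cdot\|_{op}\le\delta\}$, so it is 1-Lipschitz. With probability tending to one it fixes $\gamma F_*$, because $\|\gamma F_*\|_{op}=O_P(\varepsilon)=o_P(\delta)$. Hence $B=\gamma F_*+o_P(\varepsilon\sqrt p)$. The same expansion holds for $\operatorname{sh}(I+B)-I$, since $F_*$ is traceless and $|\operatorname{tr}B|/p\le\delta$. By (5),
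$$M:=\operatorname{sh}\big(V_0^{-1/2}(I+B)V_0^{-1/2}\big)-I=\gamma F_*-E_0+o_P(\varepsilon\sqrt p).$$
Moreover $\|M\|_{op}=O_P(\delta)$ and $\|M\|=O_P(\varepsilon\sqrt p)$. A second application of Lemma 4 yields
$$\operatorname{sh}(V_1)-I=A-F_*+E_0/\gamma+o_P(\varepsilon)=E_0+o_P(\varepsilon).$$

*Part (b).* Replace $k\le b_n$ points of a sample in general position. Every subset of size $h$ contains at least $p+1$ original points, so the smallest eigenvalue of its covariance matrix is bounded below. At least $h$ original points remain, and their $y_i$ are bounded because the pilot resists $k$ outliers. As $\frac12I\preceq I+B\preceq\frac32I$, all points of $H_1$ are bounded too. So the largest eigenvalue of $V_1$ is bounded.

*Part (c).* Take $(T_0,V_0)=(\bar x,S)$ if $S\preceq(\log n)S_{MCD}$, and take the mean and covariance matrix of the MCD subset otherwise. For every $H$ of size $h$,
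$$nS\succeq hS_H+h(\bar x_H-\bar x)(\bar x_H-\bar x)^\top.$$
Applied to the MCD subset, this shows that the pilot resists $b_n$ outliers. By (b), so does $V_1$.

At the normal model, Lemma 1(ii) shows that the pilot equals $(\bar x,S)$ with probability tending to one. Part (a) then gives $L(V_1)^{1/2}=L(S)^{1/2}+o_P(\varepsilon)$. Finally $\varepsilon^2/L(S)=O_P(1)$. This follows from the central limit theorem along subsequences with fixed $p$, and from Lemma 1(i) when $p\to\infty$. Hence $\operatorname{eff}(V_1)\to1$. ∎

### Proof of Theorem 3

The matrix $W=hS_H$ has the form of Lemma 1 with $m=h-1$, and $L(S_H)=p^2\|W^\circ\|^2/(\operatorname{tr}W)^2$. Apply Lemma 1(i) with $q=n$, and take a union bound. With probability at least $1-2^{n+1}e^{-n}$, for all $H$ of size $h$,
$$\|W^\circ\|=\sqrt{2md}\,\big(1+O(\sqrt{n+p}/p)\big),\qquad\operatorname{tr}W=mp\,\big(1+O(p^{-1/2})\big).$$
Thus $L(S_H)=(1+o(1))\,2d/h$ uniformly in $H$. In the same way $L(S)=(1+o_P(1))\,2d/n$. The result follows from $h/n\to1-\alpha$. ∎

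## References

Agulló, J., Croux, C. and Van Aelst, S., 2008. The multivariate least-trimmed squares estimator. *J. Mult. An.*, 99, 311–338.

Aubin, B., Perkins, W. and Zdeborová, L., 2019. Storage capacity in symmetric binary perceptrons. *J. Phys. A*, 52, 294003.

Bandeira, A.S., Maillard, A., Mendelson, S. and Paquette, E., 2024. Fitting an ellipsoid to a quadratic number of random points. *ALEA*, 21, 1835–1852.

Candès, E.J. and Plan, Y., 2011. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inf. Theory*, 57, 2342–2359.

Cator, E.A. and Lopuhaä, H.P., 2012. Central limit theorem and influence function for the MCD estimators at general multivariate distributions. *Bernoulli*, 18, 520–551.

Croux, C. and Haesbroeck, G., 1999. Influence function and efficiency of the Minimum Covariance Determinant scatter matrix estimator. *J. Mult. An.*, 71, 161–190.

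Debruyne, M. and Hubert, M., 2009. The influence function of the Stahel-Donoho covariance estimator of smallest outlyingness. *Stat. Prob. Letters*, 79, 275–282.

Frieze, A.M., 1990. On the independence number of random graphs. *Discrete Math.*, 81, 171–175.

Gervini, D., 2003. A robust and efficient adaptive reweighted estimator of multivariate location and scatter. *J. Mult. An.*, 84, 116–144.

Hubert, M., Rousseeuw, P.J. and Vanden Branden, K., 2005. ROBPCA: a new approach to robust principal component analysis. *Technometrics*, 47, 64–79.

Li, C. and Jin, B., 2026. Initial subset-size selection for Minimum Covariance Determinant estimation. arXiv:2611.12266.

Lopuhaä, H.P., 1999. Asymptotics of reweighted estimators of multivariate location and scatter. *Ann. Stat.*, 27, 1638–1665.

Maillard, A., 2024. Average-case matrix discrepancy: satisfiability bounds. arXiv preprint.

Pisier, G., 1986. Probabilistic methods in the geometry of Banach spaces. In: *Probability and Analysis*, Lecture Notes in Math. 1206, Springer, 167–241.

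Rousseeuw, P.J., 1984. Least median of squares regression. *J. Am. Stat. Assoc.*, 79, 871–880.

Rousseeuw, P.J. and Van Driessen, K., 1999. A fast algorithm for the Minimum Covariance Determinant estimator. *Technometrics*, 41, 212–223.

Turner, P., Meka, R. and Rigollet, P., 2020. Balancing Gaussian vectors in high dimension. *Proc. 33rd Conference on Learning Theory*.

Vershynin, R., 2018. *High-Dimensional Probability*. Cambridge University Press.

Zhang, M., Song, Y. and Dai, W., 2023. Fast robust location and scatter estimation: a depth-based method. arXiv:2305.07813.

Zuo, Y., 2006. Multidimensional trimming based on projection depth. *Ann. Stat.*, 34, 2211–2251.
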